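\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Dual smoothness is necessary for margin maximization\\ with aggressive step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the norms for which steepest descent on the exponential loss maximizes the margin of separable data when the step size is a constant $\eta$ divided by the current risk.
Prior work proves $O(1/t)$ rates for this schedule when the dual objective, given by the squared dual norm, is smooth.
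We show that smoothness is needed even for convergence.
For every non-Euclidean norm in dimension at least three, with dual smoothness constant $L\in[1,\infty]$, the supremum of the $\eta$ that work on all datasets lies between $2/L$ and $\min\{2,288/L\}$.
Beyond the latter value, two examples suffice to hold the method at a suboptimal margin forever.
Euclidean norms are the only exception: there every $\eta$ works, with rate $O(\ln(t)/t)$.
For $\ell_p$ and Schatten-$p$ norms we find the exact threshold, which is $2(p-1)$ for $1\le p<2$, infinite for $p=2$, and zero for $p>2$.
The main observation is that oscillations of the dual iterates can all be harmless only if any large curvature of the norm is shared by all parallel tangent lines.
\end{abstract}

\section{Introduction}

On linearly separable data, the geometry of a descent method decides which separator it finds.
Gradient descent tends to the $\ell_2$ maximum margin direction \citep{soudry}, and steepest descent with respect to any norm maximizes the margin measured in that norm \citep{glss}.
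With a constant step size this happens only logarithmically fast.

\citet{jt} showed that gradient descent on the exponential loss attains an $O(\ln(n)/t)$ margin rate with the aggressive step size $\eta/\cR(w_t)$, where $\cR$ is the empirical risk and $\eta\le1$ is a constant.
Their explanation comes from the dual.
The weights on the examples follow mirror descent on an objective which is smooth for gradient descent, but nonsmooth for boosting.
\citet{wang} later extended the rate to every norm with a smooth dual objective.
This leaves a basic question: is dual smoothness only a convenience of the analysis, or does it decide whether aggressive steps find the maximum margin at all?

Call $\eta$ \emph{safe} for a norm if steepest descent with step size $\eta/\cR(w_t)$ maximizes the margin on every separable dataset in the dual unit ball.
Let $L\in[1,\infty]$ be the smoothness constant of half the squared dual norm.
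We prove the following in every dimension $d\ge3$.
\begin{itemize}
\item For a non-Euclidean norm, every $\eta<2/L$ is safe, and no $\eta>\min\{2,288/L\}$ is safe (cf.\ Theorems~\ref{thm:smooth} and~\ref{thm:main}).
Thus a safe step exists if and only if the dual objective is smooth.
No regularity of the norm is assumed, and the counterexamples have two data points, start from $w_0=0$, and defeat every tie-breaking rule.

\item For a Euclidean norm, every $\eta>0$ is safe, with an $O(\ln(t)/t)$ rate for the last iterate (cf.\ Theorem~\ref{thm:euclid}).
Together with the first item, this characterizes inner product norms: they are exactly the norms for which some $\eta>2$ is safe.

\item For $\ell_p$ and Schatten-$p$ norms, the supremum $\eta^*$ of the safe steps is
\[
\eta^*=\begin{cases}2(p-1)&1\le p<2,\\ \infty&p=2,\\ 0&2<p\le\infty\end{cases}
\]
(cf.\ Theorem~\ref{thm:lp}).
In particular, coordinate descent, sign descent and spectral descent have no safe step.
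For $\ell_p$ with $2<p<\infty$, the fraction of the margin that is lost is $\Theta(\eta^{p/(p-2)})$ in the worst case (cf.\ Theorem~\ref{thm:deficit}).
\end{itemize}

Our negative results come from two-cycles of the dual iterates.
A cycle need not be harmful, since the primal iterate adds up the oscillating updates, and their sum may still point in the right direction.
We observe that this sum is the gradient of a certain convex potential.
If all cycles are harmless, the potential is constant along circles, which carries any large curvature of the norm around the unit sphere (cf.\ Lemma~\ref{lem:inv}).
This is impossible, because every unit sphere has points of moderate curvature.

\subsection{Related work}

The closest positive results are those of \citet{jt} and \citet{wang} described above.
The latter assume that $\frac12\|\cdot\|^2$ is strongly convex, which is equivalent to $L<\infty$.
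The rate in Theorem~\ref{thm:smooth} is theirs; we include a short proof because we need the whole range $\eta<2/L$, which turns out to be sharp for $\ell_p$.
Without dual smoothness, the known guarantees either shrink $\eta$ over time and give $\widetilde O(1/\sqrt t)$ rates \citep{nacson,fan}, or keep $\eta$ fixed and give up part of the margin.
For example, \citet{shrinkage} proves that coordinate descent with our schedule attains a $1-\eta/2$ fraction of the $\ell_1$ margin.

The use of dual cycles to exhibit suboptimal margins goes back to \citet{rudin}, who analyze AdaBoost with its usual step size.
Their examples concern one norm and one step size rule.
We know of no earlier necessary condition on a general norm.

Large steps have been studied extensively for the $\ell_2$ norm.
\citet{wbl} and \citet{tarmoun} study the implicit bias under large unnormalized steps, which eventually become stable because the risk vanishes.
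\citet{zwlb} allow arbitrarily large risk-normalized steps and bound the risk, and \citet{meng} construct cycles on nonseparable data.
Theorem~\ref{thm:euclid} interpolates between the result of \citet{jt} and the normalized perceptron \citep{rp}, which corresponds to $\eta\to\infty$.
Its proof uses the suffix averaging argument of \citet{sz}.

Finally, many classical characterizations of inner product spaces also require dimension at least three; see \citet{amir}.
The only characterization we use is the parallelogram law.

\subsection{Preliminaries and assumptions}

Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^d$, and $\|\cdot\|_*$ is its dual.
A norm is \emph{Euclidean} if it comes from an inner product.
We say that $u$ \emph{norms} $c$ if $\ip{u}{c}=\|u\|\|c\|_*$.
Let
\[
\phi(g):=\tfrac12\|g\|_*^2 .
\]
The subdifferential $\partial\phi(g)$ consists of those $u$ which norm $g$ and have $\|u\|=\|g\|_*$.
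Where $\phi$ is differentiable we write $Jg:=\nabla\phi(g)$; note that $J(\lambda g)=\lambda Jg$.
The smoothness constant $L\in[1,\infty]$ is the least number such that
\begin{equation}\label{eq:L}
\phi(g+h)\le\phi(g)+\ip{u}{h}+\tfrac L2\|h\|_*^2\qquad\text{for all }g,h\text{ and }u\in\partial\phi(g).
\end{equation}

Given examples $(x_i,y_i)_{i=1}^n$, let $Z\in\R^{n\times d}$ have rows $z_i:=-y_ix_i$.
Every dataset in this paper satisfies the following.
\begin{assumption}\label{as:data}
We have $\|z_i\|_*\le1$ for all $i$, and some $w$ has $\ip{w}{z_i}<0$ for all $i$.
\end{assumption}
The margin of $w\ne0$ and the maximum margin are
\[
\cM(w):=\frac{\min_i\ip{w}{-z_i}}{\|w\|},\qquad
\gamma:=\max_{w\ne0}\cM(w)=\min_{q\in\Delta_n}\|Z^\top q\|_*>0,
\]
where $\Delta_n$ is the probability simplex, and we set $\cM(0):=0$.
The dual objective is $q\mapsto\phi(Z^\top q)$.

Let $\cR(w):=\frac1n\sum_i\exp\ip{w}{z_i}$ and $\psi(\xi):=\ln\sum_i e^{\xi_i}$.
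As in \citet{jt}, the dual variable of $w_t$ is $q_t:=\nabla\psi(Zw_t)\in\Delta_n$, and we put $g_t:=Z^\top q_t=\nabla\cR(w_t)/\cR(w_t)$.
Steepest descent with step size $\eta/\cR(w_t)$ is
\begin{equation}\label{eq:sd}
w_0=0,\qquad w_{t+1}=w_t-\eta u_t,\qquad u_t\in\partial\phi(g_t).
\end{equation}
A sequence satisfying \eqref{eq:sd} is a \emph{run}, and $\eta$ is \emph{safe} if $\cM(w_t)\to\gamma$ for every run on every dataset.
Multiplying the data by $\lambda\le1$ has the same effect as multiplying $\eta$ by $\lambda^2$, so the safe steps form an interval.
Its supremum is denoted by $\eta^*$, with $\eta^*:=0$ if no step is safe.

\section{Two sufficient conditions}\label{sec:pos}

The first condition is dual smoothness.
Let $\rho:=\frac12\max_{i,j}\|z_i-z_j\|_*\le1$.

\begin{theorem}\label{thm:smooth}
If $L<\infty$ and $\eta L\rho^2<2$, then every run satisfies
\[
\cM(w_t)\ge\gamma-\frac1{\gamma t}\left(\frac{\ln n}{\eta}+\frac1{2-\eta L\rho^2}\right)
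\]
whenever the right side is positive. In particular, every $\eta<2/L$ is safe.
\end{theorem}

The second condition places no restriction on the step size.

\begin{theorem}\label{thm:euclid}
Let the norm be Euclidean, with maximum margin direction $\bar u$. For every $\eta>0$ and $t\ge1$,
\[
\cM(w_t)\ge\gamma-\frac1{\gamma t}\left(\frac{2\ln n}{\eta}+\frac{3+\ln t}{2}\right),
\qquad
\left\|\frac{w_t}{\|w_t\|}-\bar u\right\|\le\frac1\gamma\sqrt{\frac{1+2\ln(n)/\eta}{t}} .
\]
\end{theorem}

For $\eta>2$ the dual iterates can cycle even in the Euclidean case, by the construction in Lemma~\ref{lem:cycle} below.
Theorem~\ref{thm:euclid}, which is proved in Appendix~\ref{app:pos}, therefore shows that dual instability alone does not prevent margin maximization.

\subsection{Proof of Theorem~\ref{thm:smooth}}

Following the primal-dual approach of \citet{jt}, we charge the primal error to the movement of the dual variable, measured by
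\[
S_t:=\ip{Zw_t-Zw_{t+1}}{q_t-q_{t+1}}=\eta\ip{u_t}{g_t-g_{t+1}} .
\]

\begin{lemma}\label{lem:S}
For any norm, $\|g_t-g_{t+1}\|_*^2\le\rho^2S_t$.
Moreover, if $A,\epsilon\ge0$ satisfy $\sum_{j<t}S_j\le A+\epsilon\eta\sum_{j<t}\|g_j\|_*^2$, then
\[
\cM(w_t)\ge(1-\epsilon)\gamma-\frac{A+\ln n}{\eta\gamma t}
\]
whenever the right side is positive.
\end{lemma}
\begin{proof}
The quantity $S_t$ is the symmetrized KL divergence between $q_t$ and $q_{t+1}$, so Pinsker's inequality gives $S_t\ge\|q_t-q_{t+1}\|_1^2$.
The vector $q_t-q_{t+1}$ equals $\frac12\|q_t-q_{t+1}\|_1$ times a difference of two probability vectors, so $\|g_t-g_{t+1}\|_*\le\rho\|q_t-q_{t+1}\|_1$.
This proves the first claim.

By convexity, $\psi(Zw_j)-\psi(Zw_{j+1})\ge\eta\ip{u_j}{g_{j+1}}=\eta\|g_j\|_*^2-S_j$.
Let $T:=\eta\sum_{j<t}\|g_j\|_*$, so that $T\ge\|w_t\|$ and $T\ge\eta\gamma t$.
We may assume $\epsilon<1$. Summing, and using $\psi(0)=\ln n$ and $\|g_j\|_*\ge\gamma$,
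\[
\min_i\ip{w_t}{-z_i}\ge-\psi(Zw_t)\ge(1-\epsilon)\gamma T-A-\ln n .
\]
The right side is positive under our hypothesis, and dividing by $\|w_t\|\le T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By \eqref{eq:L} and Lemma~\ref{lem:S}, $\phi(g_{j+1})\le\phi(g_j)-(1/\eta-L\rho^2/2)S_j$.
Since $0\le\phi(g_j)\le1/2$, we get $\sum_jS_j\le\eta/(2-\eta L\rho^2)$.
Now apply Lemma~\ref{lem:S} with $\epsilon=0$.
\end{proof}

\section{Dual smoothness characterizes the safe steps}\label{sec:main}

Our main result says that, up to a constant factor in the step size, there are no other sufficient conditions.

\begin{theorem}\label{thm:main}
Let $d\ge3$, and suppose the norm is not Euclidean.
For every $\eta>\min\{2,288/L\}$ there is a dataset with two examples on which every run satisfies $\limsup_t\cM(w_t)<\gamma$.
Consequently,
\[
\frac2L\le\eta^*\le\min\left\{2,\frac{288}L\right\}.
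\]
\end{theorem}

We make three remarks.
\begin{itemize}
\item The constant does not depend on the dimension. We have not tried to optimize it.
\item The two bounds meet as $L\to1$. Hence $\eta^*$ is close to $2$ for non-Euclidean norms with $L$ close to $1$, and jumps to infinity at the Euclidean norms.
\item It is not enough to examine the point where the dual norm is most curved.
Near that point the unit sphere may coincide with a piece of an ellipsoid, or with two facets of a polytope, and small oscillations there do no harm.
The proof has to find a harmful cycle elsewhere.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

We first describe the two-cycles geometrically.

\begin{definition}
An \emph{unstable chord} is a pair $(a,b)$ of linearly independent points at which $\phi$ is differentiable, such that
\[
\ip{Ja+Jb}{a-b}=0\qquad\text{and}\qquad\eta\ip{Ja-Jb}{a-b}>2\|a-b\|_*^2 .
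\]
It is \emph{aligned} if $Ja+Jb$ norms some point of the segment $[a,b]$.
\end{definition}

\begin{lemma}\label{lem:cycle}
For every unstable chord $(a,b)$ there are $\epsilon>0$ and a dataset with two examples on which the run is unique and $g_t$ alternates between $\epsilon a$ and $\epsilon b$.
If the chord is not aligned, then $u:=Ja+Jb$ is nonzero and
\begin{equation}\label{eq:ratio}
\lim_{t\to\infty}\frac{\cM(w_t)}{\gamma}=\frac{\ip{u}{a}}{\|u\|\min_{c\in[a,b]}\|c\|_*}<1 .
\end{equation}
\end{lemma}
\begin{proof}
Write $a-b=2re$ with $r>0$ and $\|e\|_*=1$, and let $\sigma:=\ip{Ja}{e}=-\ip{Jb}{e}$.
Instability says that $\eta\sigma>2r$, so we can fix $\beta_0<1$ with $\beta_0^2\eta\sigma>2r$.
For all small $\epsilon>0$ we have $\epsilon\|a\|_*<1-\beta_0$ and $\beta_0\tanh(\beta_0\eta\epsilon\sigma)>2\epsilon r$.
By continuity there is $\beta\in(0,\beta_0)$ with
\begin{equation}\label{eq:beta}
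\beta\tanh(\beta\eta\epsilon\sigma)=2\epsilon r .
\end{equation}
Take $z_1:=\epsilon a+\beta e$ and $z_2:=\epsilon a-\beta e$.
These points lie in the open dual unit ball, on a line which misses the origin, so Assumption~\ref{as:data} holds. For this dataset,
\[
g_t=\epsilon a+\beta\tanh(\beta\ip{w_t}{e})\,e .
\]
Thus $g_0=\epsilon a$ and $\ip{w_1}{e}=-\eta\epsilon\sigma$.
Then $g_1=\epsilon b$ by \eqref{eq:beta}, and $\ip{w_2}{e}=0$.
The pattern repeats, and $w_t/t\to-\eta\epsilon u/2$.

Since $\ip{Jb}{e}<0<\ip{Ja}{e}$, the minimum of $\|\cdot\|_*$ on the line through $a$ and $b$ is attained at some $c\in[a,b]$.
The segment $[z_1,z_2]$ contains $\epsilon[a,b]$, so $\gamma=\epsilon\|c\|_*$.
The functional $u$ is constant on this line, so $\ip{u}{z_i}=\epsilon\ip{u}{a}=\epsilon\ip{u}{c}$.
If the chord is not aligned then $\ip{u}{c}<\|u\|\|c\|_*$, which gives \eqref{eq:ratio}.
\end{proof}

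The next four lemmas study the condition
\begin{equation}\tag{A}\label{eq:A}
d=3,\text{ and every unstable chord is aligned.}
\end{equation}
If \eqref{eq:A} holds for some $\eta$, it holds for all smaller $\eta$.
The first step removes corners; its proof is a blow-up argument, given in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:kink}
If \eqref{eq:A} holds, then $\phi$ is differentiable everywhere.
\end{lemma}

Now fix $e$ with $\|e\|_*=1$.
Regard the lines parallel to $e$ as points $y$ of the plane $\R^3/\R e$, with the quotient norm $|y|:=\min_{x\in y}\|x\|_*$.
The dual of this plane is $e^\perp$ with the norm $\|\cdot\|$.
Define the potential
\[
\Phi(y,r):=\min_{x\in y}\frac{\phi(x+re)+\phi(x-re)}2 .
\]
It is convex and even in $r$, and $\Phi(y,0)=|y|^2/2$.
The following lemma is the core of the proof.

\begin{lemma}\label{lem:inv}
If \eqref{eq:A} holds, then $\Phi$ is continuously differentiable.
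If $r>0$ and $\partial_r\Phi(y,r)>2r/\eta$, then both $\Phi(\cdot,r)$ and $\partial_r\Phi(\cdot,r)$ are constant on the circle $\{y':|y'|=|y|\}$.
As a result, for all $r\ge0$,
\begin{equation}\label{eq:inv}
\Phi(y,r)\le\Phi(y',r)+r^2/\eta\qquad\text{whenever }|y|=|y'|.
\end{equation}
\end{lemma}
\begin{proof}
Let $x$ attain the minimum in $\Phi(y,r)$, and put $a:=x+re$ and $b:=x-re$.
Optimality of $x$ gives $\ip{Ja+Jb}{e}=0$.
Moving $x$ linearly with $y$ gives a differentiable upper bound on the convex function $\Phi$ which is tight at $(y,r)$.
Hence $\Phi$ is differentiable, and thus $C^1$, with
\[
\nabla_y\Phi=\tfrac12(Ja+Jb),\qquad\partial_r\Phi=\tfrac12\ip{Ja-Jb}{e}.
\]
Taking $r=0$ shows that $|\cdot|$ is $C^1$ away from the origin.

Fix a positive radius, and parametrize the circle of that radius by a closed $C^1$ curve $y(\theta)$.
Consider the open set
\[
U:=\{(\theta,r):r>0,\ \partial_r\Phi(y(\theta),r)>2r/\eta\}.
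\]
At a point of $U$, the pair $(a,b)$ is an unstable chord.
By \eqref{eq:A}, $Ja+Jb$ norms a point of the line $y(\theta)$, so $y(\theta)$ maximizes $\ip{Ja+Jb}{\cdot}$ over the circle.
Therefore $\partial_\theta\Phi(y(\theta),r)=0$ on $U$.
On any open rectangle inside $U$, it follows that $\Phi$ depends only on $r$, and hence so does $\partial_r\Phi$.

Now let $(\theta_0,r)\in U$.
The set of $\theta$ with $\partial_r\Phi(y(\theta),r)=\partial_r\Phi(y(\theta_0),r)$ is closed by continuity, and open by what we just proved.
So it is the whole circle.
Then $(\theta,r)\in U$ for all $\theta$, and $\Phi(\cdot,r)$ is constant on the circle as well.

For $|y|=|y'|$ and $r>0$, either $\partial_r\Phi(y,r)=\partial_r\Phi(y',r)$ or $\partial_r\Phi(y,r)\le2r/\eta$.
Since $\partial_r\Phi(y',r)\ge0$, in both cases $\partial_r\Phi(y,r)\le\partial_r\Phi(y',r)+2r/\eta$.
Integrating from $r=0$ gives \eqref{eq:inv}.
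\end{proof}

Inequality \eqref{eq:inv} compares the curvature at different points in a fixed direction.
We next use convexity to change the direction, and compare with points where the curvature is known to be small.

\begin{lemma}\label{lem:L}
If \eqref{eq:A} holds and $\eta\le2$, then $L\le288/\eta$.
\end{lemma}
\begin{proof}
Define
\[
K(m,v):=\min_{x\in\R^3}\left\{\frac{\phi(x+v)+\phi(x-v)}2-\ip{m}{x}\right\}+\frac12\|m\|^2,
\]
which is convex in $v$. We claim that
\begin{equation}\label{eq:K}
K(m,v)\le K(m',v)+\|v\|_*^2/\eta\qquad\text{whenever }\|m\|=\|m'\|=1\text{ and }m,m'\in v^\perp .
\end{equation}
Indeed, write $v=re$. Then $K(m',v)=\Phi(y',r)-\ip{m'}{y'}+\frac12$ for some $y'$.
Choose $y$ with $|y|=|y'|$ and $\ip{m}{y}=|y|\ge\ip{m'}{y'}$, and apply \eqref{eq:inv}.

By John's theorem \citep[Lecture 3]{ball}, after a linear change of coordinates we have $\|x\|_*\le\|x\|_2\le\sqrt3\|x\|_*$ for all $x$, and there are weights $\lambda_i>0$ and points $c_i$ with $\|c_i\|_*=\|c_i\|_2=1$ and $\sum_i\lambda_ic_ic_i^\top=I$.
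Since $\phi\le\frac12\|\cdot\|_2^2$ with equality at $c_i$, we have $Jc_i=c_i$ and thus $\|c_i\|=1$.
Taking $x=c_i$ in the definition of $K$ gives
\[
K(c_i,v)\le\tfrac12\|v\|_2^2\qquad\text{for all }v.
\]
Moreover $\sum_i\lambda_i=3$ and $\sum_i\lambda_i\ip{c_i}{c_1}^2=1$, so after relabeling, $\ip{c_1}{c_2}^2\le1/3$.

Any $v$ can be written as $v_1+v_2$ with $v_i\in c_i^\perp$ and
\[
\|v_1\|_2^2+\|v_2\|_2^2\le\frac{\|v\|_2^2}{1-1/\sqrt3}\le7.1\|v\|_*^2 .
\]
To see this, split the component orthogonal to $c_1$ and $c_2$ evenly, and expand the rest along the two lines of $\operatorname{span}(c_1,c_2)$ orthogonal to $c_1$ and to $c_2$; the cosine of their angle is at most $1/\sqrt3$.
Since $d=3$, some $m_0$ with $\|m_0\|=1$ annihilates both $v_1$ and $v_2$.
By convexity, \eqref{eq:K}, and $\eta\le2$,
\[
K(m_0,v)\le\frac12\sum_{i=1}^2K(m_0,2v_i)\le\frac12\sum_{i=1}^2\left(K(c_i,2v_i)+\frac{4\|v_i\|_*^2}{\eta}\right)
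\le\left(1+\frac2\eta\right)\sum_{i=1}^2\|v_i\|_2^2\le\frac{29}\eta\|v\|_*^2 .
\]
One more application of \eqref{eq:K} shows that $K(m,v)\le30\|v\|_*^2/\eta$ for all unit $m$ and all $v\in m^\perp$.

Now fix a unit $m$ and any $u$, and let $G:=\frac14\|m+u\|^2+\frac14\|m-u\|^2-\frac12\|m\|^2$.
The Fenchel--Young inequality, applied to the pairs $(m\pm u,x\pm v)$, gives $G\ge\ip{u}{v}-K(m,v)$ for all $v$.
Maximizing over $v\in m^\perp$ yields $G\ge\eta D^2/120$, where $D:=\min_\lambda\|u-\lambda m\|$.
Next let $c$ satisfy $\|c\|_*=\ip{m}{c}=1$.
Then $\|m\pm u\|\ge|1\pm\ip{u}{c}|$, so $G\ge\ip{u}{c}^2/2$.
The minimizing $\lambda$ has $|\lambda|\le|\ip{u}{c}|+D$, and therefore
\[
\|u\|\le2D+|\ip{u}{c}|\le\left(2\sqrt{120}+2\right)\sqrt{G/\eta}\le24\sqrt{G/\eta}.
\]
By homogeneity and continuity, $G\ge\eta\|u\|^2/576$ for all $m$ and $u$.
Thus $\frac12\|\cdot\|^2$ is $(\eta/288)$-strongly convex with respect to $\|\cdot\|$.
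The conjugate of a $\mu$-strongly convex function is $(1/\mu)$-smooth in the dual norm \citep{kst}, so $L\le288/\eta$.
\end{proof}

When $\eta>2$, chords between nearly antipodal points become unstable, and these force the norm to be Euclidean.

\begin{lemma}\label{lem:rigid}
If \eqref{eq:A} holds and $\eta>2$, then the norm is Euclidean.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:L} applies with step $2$, so $J$ is Lipschitz, and hence differentiable almost everywhere.
Let $e$ be a unit vector at which $J$ is differentiable, and let $Q$ be the Hessian of $\|\cdot\|_*$ at $e$, viewed as a quadratic form.
By homogeneity, $Q$ is well defined on $\R^3/\R e$, and
\[
\frac{\phi(e+x)+\phi(e-x)}2=\frac12+\frac{\ip{Je}{x}^2+Q(x)}2+o(\|x\|_*^2).
\]
The left side is at least $\frac12+\frac12\ip{Je}{x}^2$ for every $x$, so its minimizer over a line $y$ has norm $O(|y|)$.
Since $\phi$ is even, we conclude that $\Phi(y,1)=\frac12+\frac12Q(y)+o(|y|^2)$.

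On the other hand, $\Phi(0,r)=r^2/2$, so $\partial_r\Phi(0,1)=1>2/\eta$.
By continuity and Lemma~\ref{lem:inv}, $\Phi(\cdot,1)$ is constant on all small circles.
Hence $Q$ is a multiple of $|\cdot|^2$. So either $Q=0$, or the quotient norm on $\R^3/\R e$ is Euclidean.

Let $W$ be the set of $e\ne0$ for which this quotient norm is not Euclidean.
It is open, because the parallelogram law is a closed condition.
On $W$ the locally Lipschitz map $\nabla\|\cdot\|_*$ has derivative zero almost everywhere, so it is locally constant.

Suppose $e_0\in W$. Then $\|x\|_*=\ip{m}{x}$ for all $x$ near $e_0$, where $\|m\|=1$.
For any nonzero $e\in m^\perp$ and such $x$, we have $\|x\|_*\ge\min_\lambda\|x+\lambda e\|_*\ge\ip{m}{x}=\|x\|_*$.
So the quotient norm on $\R^3/\R e$ is linear on an open set, and $e\in W$.
Thus the connected set $m^\perp\setminus\{0\}$ lies in $W$, and $\nabla\|\cdot\|_*$ is constant on it.
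This is impossible, since $\nabla\|\cdot\|_*$ is odd and nonzero.

Hence $W$ is empty. By duality $\|\cdot\|$ is Euclidean on every plane $e^\perp$, so it satisfies the parallelogram law.
\end{proof}

It remains to reduce to three dimensions.

\begin{lemma}\label{lem:restrict}
Let the data lie in a subspace $X$ of $(\R^d,\|\cdot\|_*)$, and give $X^*$ the dual norm.
If every run in $X^*$ has $\limsup_t\cM(w_t)<\gamma$, then so does every run in $\R^d$.
\end{lemma}
\begin{proof}
Restriction to $X$ sends subgradients of $\phi$ to subgradients of $\phi|_X$, so it sends runs to runs.
It preserves $Zw$ and does not increase norms, so $\cM(w)\le\max\{\cM(w|_X),0\}$.
The dual formula for $\gamma$ gives the same value in both spaces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta>2$, choose a three-dimensional subspace $X$ containing two vectors for which $\|\cdot\|_*$ violates the parallelogram law.
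Then \eqref{eq:A} fails in $X$ by Lemma~\ref{lem:rigid}.
If $288/L<\eta\le2$, choose $X$ to contain vectors $g,h$ which violate \eqref{eq:L} with the constant $288/\eta$.
Then \eqref{eq:A} fails in $X$ by Lemma~\ref{lem:L}.
In both cases $X$ has an unstable chord which is not aligned, and Lemmas~\ref{lem:cycle} and~\ref{lem:restrict} give the dataset.
The lower bound on $\eta^*$ is Theorem~\ref{thm:smooth}.
\end{proof}

\section{Exact thresholds and margin losses for $\ell_p$ norms}\label{sec:lp}

In this section $s:=p/(p-1)$ is the dual exponent.
The proofs are completed in Appendix~\ref{app:lp}.

\subsection{The threshold $2(p-1)$}

For the standard norms, the lower bound $2/L$ is exact, and the failure beyond it survives perturbations of the data.

\begin{theorem}\label{thm:lp}
Let $p\in[1,\infty]\setminus\{2\}$.
Consider the $\ell_p$ norm in dimension $d\ge3$, or the Schatten-$p$ norm on matrices with at least three rows and three columns.
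Then $\eta>0$ is safe if and only if $p<2$ and $\eta\le2(p-1)$.
Moreover, for $\ell_p$ on $\R^3$ with $1<p<\infty$ and any unsafe $\eta$, we have $\lim_t\cM(w_t)<\gamma$ on a nonempty open set of datasets with two examples.
\end{theorem}

The chords we use are $a=(1+\delta,1-\delta,\kappa)$ and $b=(1-\delta,1+\delta,\kappa)$, and none of them is aligned.
A small $\kappa$ makes them unstable just above $2(p-1)$ when $p<2$.
A large $\kappa$ makes them unstable for arbitrarily small $\eta$ when $p>2$.

\subsection{Tight $\eta^{p/(p-2)}$ margin losses}

When $p>2$ no step is safe, and we can say how much is lost.

\begin{theorem}\label{thm:deficit}
Consider the $\ell_p$ norm with $2<p<\infty$ and $d\ge3$. There are constants $c_p,C_p>0$ such that the following holds for all $\eta\le1$.
On every dataset,
\[
\cM(w_t)\ge\left(1-C_p\eta^{p/(p-2)}\right)\gamma-\frac{1+\ln n}{\eta\gamma t}
\]
whenever the right side is positive.
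On the other hand, there is a dataset with two examples on which
\[
\lim_{t\to\infty}\cM(w_t)\le\left(1-c_p\eta^{p/(p-2)}\right)\gamma .
\]
\end{theorem}

Given a horizon $t$, the choice $\eta=t^{-(p-2)/(2p-2)}$ yields a margin gap of order $t^{-p/(2p-2)}$ for fixed $n$ and $\gamma$.
This is faster than $1/\sqrt t$ for every finite $p$, and it connects the $1/t$ rate at $p=2$ with the $1/\sqrt t$ rate at $p=\infty$.

\section{Open problems}

We have determined $\eta^*$ for general norms only up to a constant factor.
It would be interesting to find an exact formula, and to know whether two-cycles always decide it.
A related question is whether the failure in Theorem~\ref{thm:main} always occurs on an open set of datasets, as it does in Theorem~\ref{thm:lp}.

Our argument uses the third dimension in an essential way, and we leave open the classification of planar norms.
We also do not know whether the $\ln t$ term in Theorem~\ref{thm:euclid} is needed for large $\eta$, or how the picture changes for the more general losses of \citet{jt}.

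\appendix

\section{Omitted proofs from Section~\ref{sec:pos}}\label{app:pos}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
After a linear change of coordinates the norm is $\ell_2$, so $u_t=g_t$.
Let $\bar g=-\gamma\bar u$ be the point of least norm in the convex hull of the $z_i$; it satisfies $\ip{z_i-\bar g}{\bar g}\ge0$ for all $i$.
Define
\[
v_t:=w_t+\eta t\bar g,\qquad F_t(v):=\ln\sum_i\exp\ip{z_i-\bar g}{v-\eta t\bar g},\qquad f_t:=F_t(v_t)=\psi(Zw_t)-\ip{\bar g}{w_t}.
\]
Each $F_t$ is convex and nonnegative, and $F_{t+1}\le F_t$.
Also $v_{t+1}=v_t-\eta\nabla F_t(v_t)$, where $\nabla F_t(v_t)=g_t-\bar g$ has squared norm at most $\|g_t\|^2-\gamma^2\le1$.
For $k\le j$, convexity and $F_j(v_k)\le f_k$ give
\begin{equation}\label{eq:fejer}
\|v_{j+1}-v_k\|^2\le\|v_j-v_k\|^2-2\eta(f_j-f_k)+\eta^2 .
\end{equation}
Taking $k=0$, where $v_0=0$ and $f_0=\ln n$, and summing over $j<t$, we get $\|v_t\|^2\le t(\eta^2+2\eta\ln n)$.

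Let $A_k$ be the average of $f_k,\dots,f_t$.
Summing \eqref{eq:fejer} over $j=k,\dots,t$ gives $A_k\le f_k+\eta/2$.
For $k<t$ it follows that
\[
(t-k)A_{k+1}=(t-k+1)A_k-f_k\le(t-k)A_k+\eta/2,
\]
and therefore $f_t=A_t\le\ln n+\frac\eta2(2+\ln t)$.

Let $\vartheta$ be the angle between $w_t$ and $\bar u$.
We have $\ip{w_t}{\bar u}\ge\eta\gamma t$, and the component of $w_t$ orthogonal to $\bar u$ has norm at most $\|v_t\|$.
Hence
\[
\left\|\frac{w_t}{\|w_t\|}-\bar u\right\|^2\le\vartheta^2\le\tan^2\vartheta\le\frac{1+2\ln(n)/\eta}{\gamma^2t}.
\]
Finally, $\min_i\ip{w_t}{-z_i}\ge-\psi(Zw_t)=\gamma\ip{w_t}{\bar u}-f_t$, so
\[
\cM(w_t)\ge\gamma\cos\vartheta-\frac{f_t}{\|w_t\|}\ge\gamma-\frac{\gamma\vartheta^2}2-\frac{f_t}{\eta\gamma t}.
\]
Substituting the bounds on $\vartheta$ and $f_t$ gives the claim.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
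Suppose $\|c\|_*=1$ and $F:=\partial\phi(c)=\{u:\|u\|=\ip{u}{c}=1\}$ contains more than one point.
Say that $\alpha$ \emph{exposes} $u\in F$ if $u$ is the unique maximizer of $\ip{\cdot}{\alpha}$ on $F$.
Almost every $\alpha$ exposes some point, which we denote by $u_\alpha$.
Call a point \emph{regular} if $\phi$ is differentiable there.
Regular points are dense, and positive multiples of regular points are regular.
We begin with two facts.

\medskip\noindent\emph{Fact 1.}
If $\epsilon_k\downarrow0$, $\alpha_k\to\alpha$ and $m_k\in\partial\phi(c+\epsilon_k\alpha_k)$, then every limit point of $(m_k)$ lies in $F$ and maximizes $\ip{\cdot}{\alpha}$ on $F$.

This holds because $\partial\phi$ has a closed graph, and $\ip{m_k-u}{\alpha_k}\ge0$ for all $u\in F$ by monotonicity.

\medskip\noindent\emph{Fact 2.}
Let $\alpha$ and $\beta$ expose distinct points.
Let $a_k=c+\epsilon_k\alpha_k$ and $b_k=c+\epsilon_k'\beta_k$ be regular, with $\epsilon_k,\epsilon_k'\downarrow0$, $\alpha_k\to\alpha$ and $\beta_k\to\beta$.
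Then there are $\lambda_k\to1$ such that, for large $k$, $Ja_k+\lambda_kJb_k$ norms a point of $[a_k,b_k]$.

To prove this, drop the index and put $\delta:=\epsilon+\epsilon'$.
By Fact 1, $Ja\to u_\alpha$ and $Jb\to u_\beta$; in particular $a$ and $b$ are eventually linearly independent.
Since $\ip{u_\alpha-u_\beta}{\alpha}>0>\ip{u_\alpha-u_\beta}{\beta}$, there is $\kappa>0$ such that eventually $\ip{Ja-Jb}{a-b}\ge\kappa\delta$.
The quadratic $\lambda\mapsto\ip{Ja+\lambda Jb}{a-\lambda b}$ converges to $1-\lambda^2$ and is $O(\delta)$ at $\lambda=1$, so it has a root $\lambda=1+O(\delta)$.
For this root, $\|a-\lambda b\|_*=O(\delta)$, and
\[
\ip{Ja-\lambda Jb}{a-\lambda b}=\ip{Ja-Jb}{a-b}+(1-\lambda)\ip{Ja-Jb}{b}+(1-\lambda)\ip{Jb}{a-\lambda b}\ge\kappa\delta-o(\delta),
\]
because $\ip{Ja-Jb}{b}\to\ip{u_\alpha-u_\beta}{c}=0$.
So $(a,\lambda b)$ is eventually an unstable chord, and it is aligned by \eqref{eq:A}.
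Every point of $[a,\lambda b]$ is a positive multiple of a point of $[a,b]$, which proves Fact 2.

\medskip\noindent\emph{Step 1: $F$ is a segment.}
Let $h(\xi):=\max_{u\in F}\ip{u}{\xi}$. We claim that for any exposing $\alpha$ and $\beta$,
\begin{equation}\label{eq:h}
h(\xi)=\max\{\ip{u_\alpha}{\xi},\ip{u_\beta}{\xi}\}\qquad\text{for all }\xi\in[\alpha,\beta].
\end{equation}
This is clear if $u_\alpha=u_\beta$.
Otherwise apply Fact 2 with $\epsilon_k=\epsilon_k'$.
The normed points have the form $c+\epsilon_k\xi_k$, and along a subsequence $\xi_k\to\xi_0\in[\alpha,\beta]$.
A positive multiple of $Ja_k+\lambda_kJb_k$ is a subgradient at $c+\epsilon_k\xi_k$, and these subgradients tend to $(u_\alpha+u_\beta)/2$.
By Fact 1 this midpoint maximizes $\ip{\cdot}{\xi_0}$ on $F$, so both $u_\alpha$ and $u_\beta$ do.
Then $u_\alpha$ is a maximizer for all $\xi\in[\alpha,\xi_0]$, and $u_\beta$ is one for all $\xi\in[\xi_0,\beta]$. This proves \eqref{eq:h}.

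Now fix $\alpha$ such that $\alpha$ and $-\alpha$ are both exposing.
Given any $\xi$, choose $\xi_k\to\xi$ such that $\beta_k:=-\alpha+\xi_k/k$ is exposing.
Then $\xi_k=k(\alpha+\beta_k)$, so \eqref{eq:h} and homogeneity give $h(\xi_k)=\max\{\ip{u_\alpha}{\xi_k},\ip{u_{\beta_k}}{\xi_k}\}$.
Since $u_{\beta_k}\to u_{-\alpha}$, we get $h(\xi)=\max\{\ip{u_\alpha}{\xi},\ip{u_{-\alpha}}{\xi}\}$.
Hence $F=[u_\alpha,u_{-\alpha}]$.

\medskip\noindent\emph{Step 2: $F$ cannot be a segment.}
Let $\nu\ne0$ annihilate $F$.
Replace $c$ by $c+y\nu$, where $y\ge0$ is maximal subject to $\|c+y\nu\|_*=1$.
The new subdifferential contains the old one, and by Step 1 it is again a segment, so $\nu$ still annihilates it.
We may thus assume that $F=[u_1,u_2]$ with $u_1\ne u_2$, and
\begin{equation}\label{eq:end}
\|c+y\nu\|_*>1\qquad\text{for all }y>0.
\end{equation}
Choose $\mu$ with $\ip{u_1}{\mu}=1$ and $\ip{u_2}{\mu}=-1$. Then $c,\mu,\nu$ form a basis. Let
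\[
C_\pm:=\{c+x\mu+y\nu:\ 0<\pm x<\delta,\ |y|<|x|\}.
\]
Regular points are dense in both sets, by scaling.
The directions $\mu+y\nu$ expose $u_1$, and the directions $-\mu+y\nu$ expose $u_2$.
By Facts 1 and 2 and compactness, the following hold with errors that vanish uniformly as $\delta\to0$:
all subgradients on $C_+$ are close to $u_1$; all subgradients on $C_-$ are close to $u_2$; and for regular $a\in C_+$ and $b\in C_-$ there is $\lambda$ close to $1$ such that $Ja+\lambda Jb$ norms a point of $[a,b]$.
Fix a small $\delta$.

Fix a regular $b\in C_-$, and let $a\to c$ through regular points of $C_+$.
Along a subsequence, we obtain a vector $m=u_1+\lambda Jb$, close to $u_1+u_2$, which norms a point of $[c,b]$.
This point cannot lie in $C_-$, since it would then have a subgradient close to $(u_1+u_2)/2$.
So it is $c$. Thus $m/\|m\|\in F$, and $\ip{Jb}{\nu}=0$.
By the symmetric argument, $\ip{Ja}{\nu}=0$ for all regular $a\in C_+$.

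Finally, choose regular $a\in C_+$ and $b\in C_-$ whose $\nu$-coordinates are positive.
Then some $m=Ja+\lambda Jb$ norms a point $c'=c+x\mu+y\nu$ with $y>0$.
As $m$ annihilates $\nu$ and is close to $u_1+u_2$, we have $m=\theta_1u_1+\theta_2u_2$ with $\theta_1,\theta_2>0$, and $\|m\|=\theta_1+\theta_2$.
So both $u_1$ and $u_2$ norm $c'$, that is, $1+x=1-x=\|c'\|_*$.
This contradicts \eqref{eq:end}.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lp}}\label{app:lp}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $1<p<2$, so that $s>2$.
\citet{bcl} prove that the $\ell_s$ and Schatten-$s$ norms satisfy
\[
\tfrac12\left(\|g+h\|_*^2+\|g-h\|_*^2\right)\le\|g\|_*^2+(s-1)\|h\|_*^2 .
\]
Hence $L\le s-1=1/(p-1)$.
These norms are strictly convex, and separability rules out $z_i=-z_j$, so $\rho<1$.
By Theorem~\ref{thm:smooth}, every $\eta\le2(p-1)$ is safe.

For $p\in\{1,\infty\}$, $\phi$ is not differentiable, so $L=\infty$ and Theorem~\ref{thm:main} applies.
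Suppose then that $1<p<2$ and $\eta>2(p-1)$, or that $2<p<\infty$ and $\eta>0$.
Every dual space under consideration contains an isometric copy of $(\R^3,\ell_s)$, so by Lemma~\ref{lem:restrict} we may work in that space.

For $\kappa>0$ let $c:=(1,1,\kappa)$, $e:=2^{-1/s}(1,-1,0)$, and $\sigma(r):=\ip{J(c+re)}{e}$.
The function $\sigma$ is odd and continuous, and it is $C^1$ with positive derivative except possibly at $r=\pm2^{1/s}$.
A Taylor expansion and homogeneity give
\[
\sigma'(0)=(s-1)\left(\frac2{2+\kappa^s}\right)^{1-2/s},\qquad\lim_{r\to\infty}\frac{\sigma(r)}r=1 .
\]
Taking $\kappa$ small if $s>2$, and large if $s<2$, we can ensure $\sigma'(0)>\max\{2/\eta,1\}$.
The ratio $\sigma(r)/r$ must then have negative derivative at some point where it still exceeds $2/\eta$.
That is, some positive $r\ne2^{1/s}$ satisfies
\[
\eta\sigma(r)>2r\qquad\text{and}\qquad0<\sigma'(r)<\sigma(r)/r .
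\]
So $a:=c+re$ and $b:=c-re$ form an unstable chord.

With $\delta:=2^{-1/s}r$, the vector $Ja+Jb$ is a positive multiple of $(m,m,\kappa^{s-1})$, where
\[
m=\tfrac12\left((1+\delta)^{s-1}+\sgn(1-\delta)|1-\delta|^{s-1}\right).
\]
It is constant on $[a,b]$, so the only point of $[a,b]$ that it could norm is the point of least norm, namely $c$. This would require $m=1$.
But $m=1$ at $\delta=0$, and $dm/d\delta=\frac{s-1}2\big((1+\delta)^{s-2}-|1-\delta|^{s-2}\big)$ has the sign of $s-2$ for all positive $\delta\ne1$.
So the chord is not aligned, and $\eta$ is unsafe by Lemma~\ref{lem:cycle}.

It remains to show that the failure is robust.
On the dataset of Lemma~\ref{lem:cycle}, the scalar $\theta_t:=\ip{w_t}{e}$ evolves by the map
\[
\theta\mapsto\theta-\eta\ip{J(\epsilon a+\beta\tanh(\beta\theta)e)}{e}.
\]
At both points of the two-cycle, its derivative is $1-\eta\beta^2\operatorname{sech}^2(\beta\theta)\,\sigma'(r)$.
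As $\epsilon\to0$, we have $\theta\to0$ at these points, and $\eta\beta^2\to2r/\sigma(r)$ by \eqref{eq:beta}.
The derivative therefore tends to $1-2r\sigma'(r)/\sigma(r)\in(-1,1)$, and the cycle is attracting for small $\epsilon$.

For any two examples, $\ip{w_t}{z_1-z_2}$ evolves by a scalar map.
Near the two cycle points this map depends continuously on the data in the $C^1$ sense, since $a$ and $b$ have no zero coordinates.
Hence for all nearby datasets, the orbit of $0$ converges to a nearby attracting two-cycle.
Then $w_t/t$ converges to a vector close to $-\eta\epsilon(Ja+Jb)/2$, and the strict inequality \eqref{eq:ratio} persists by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
Here $1<s<2$ and $s/(2-s)=p/(p-2)$.
The map $x\mapsto\sgn(x)|x|^{s-1}$ is $(s-1)$-H\"older with constant $2$, so
\[
|x+y|^s\le|x|^s+s\sgn(x)|x|^{s-1}y+2|y|^s\qquad\text{for all }x,y\in\R.
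\]
The coordinates of $u_t$ are $\|g_t\|_*^{2-s}\sgn(g_{t,i})|g_{t,i}|^{s-1}$.
Let $\omega_t:=S_t/(\eta\|g_t\|_*^2)\ge0$.
Summing the inequality over coordinates and using $\|g_{t+1}-g_t\|_*^2\le S_t$ from Lemma~\ref{lem:S},
\[
\|g_{t+1}\|_*^s\le\|g_t\|_*^s\left(1-s\omega_t+2(\eta\omega_t)^{s/2}\right)\le\|g_t\|_*^s\,(1+B-\omega_t).
\]
In the last step we used Young's inequality $2(\eta\omega)^{s/2}\le(s-1)\omega+B$, where $B=B_p\eta^{p/(p-2)}$ and $B_p$ depends only on $p$.
For $x\in[-1,B]$ we have $(1+x)^{2/s}\le1+x+B(1+B)$.
Hence $\|g_{t+1}\|_*^2\le\|g_t\|_*^2\big(1-\omega_t+B(2+B)\big)$, that is,
\[
S_t\le\eta\left(\|g_t\|_*^2-\|g_{t+1}\|_*^2\right)+B(2+B)\,\eta\|g_t\|_*^2 .
\]
Summing, we can apply Lemma~\ref{lem:S} with $A=1$ and $\epsilon=B_p(2+B_p)\eta^{p/(p-2)}$. This gives the first claim.

For the second claim, let $\delta:=(\eta/4)^{1/(2-s)}$, and take $a:=(1,\delta,0)$ and $b:=(1,0,\delta)$, padded with zeros.
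By symmetry $\ip{Ja+Jb}{a-b}=0$. Moreover
\[
\eta\ip{Ja-Jb}{a-b}\ge2\eta\delta^s=8\delta^2>2\|a-b\|_*^2,
\]
so the chord is unstable.
The vector $Ja+Jb$ is a positive multiple of $(2,\delta^{s-1},\delta^{s-1})$, and the point of least norm in $[a,b]$ is the midpoint.
With $\lambda:=\delta^s=(\eta/4)^{p/(p-2)}\le1$, the ratio in \eqref{eq:ratio} is
\[
\frac{1+\lambda/2}{(1+2^{1-p}\lambda)^{1/p}\,(1+2^{1-s}\lambda)^{1/s}} .
\]
For $\lambda>0$ this is less than $1$ by the equality case of H\"older's inequality, so the chord is not aligned.
The derivative of the ratio at $\lambda=0$ is $\frac12-\frac{2^{1-p}}p-\frac{2^{1-s}}s$, which is negative by the weighted AM--GM inequality since $p\ne s$.
So the ratio is at most $1-c\lambda$ on $(0,1]$ for some $c>0$ depending only on $p$, and Lemma~\ref{lem:cycle} finishes the proof.
\end{proof}

\end{document}
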